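# AN APPROXIMATION SCHEME FOR DYNAMIC LOT SIZING IN ASSEMBLY SYSTEMS WITH STATIONARY COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a polynomial time approximation scheme for the uncapacitated dynamic lot size problem in assembly systems. The assembly tree may have any size and depth, and the demand for the end item may vary arbitrarily from period to period. Set-up costs are positive, echelon holding costs are nonnegative, and both are constant over time. The best worst case ratio previously known was two. The scheme runs in time polynomial in the number of periods. We show that if only the dates of positive demand are listed, in binary, then no scheme exists unless P = NP, even for trees with three levels.

## 1. Introduction

Materials requirement planning must choose lot sizes for an end item and for all of its components at once, since each production run creates demand for the stages that feed it. The basic model of this interaction is the assembly system ([1] and [6]):

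$$\text{(A)}\quad \text{Min}\ \sum_{i=1}^N\sum_{t=1}^T\,[s_i\delta(X_{it})+h_iI_{it}]$$

$$\begin{aligned}\text{s.t.}\quad &I_{1t}=I_{1,t-1}+X_{1t}-d_t && t=1,\dots,T\\ &I_{it}=I_{i,t-1}+X_{it}-X_{\pi(i),t} && i=2,\dots,N;\ t=1,\dots,T\\ &X_{it},I_{it}\ge0,\quad I_{i0}=0 && i=1,\dots,N;\ t=1,\dots,T.\end{aligned}$$

Here $\delta(X)$ is one if $X>0$ and zero otherwise. The variables are:

- $X_{it}$, the production of item $i$ in period $t$,
- $I_{it}$, its stock at the end of that period.

The data, which are rational, are:

- $\pi(i)$, the successor of item $i$ in a tree whose root is the end item 1,
- $d_t\ge0$, the demand for the end item,
- $s_i>0$ and $h_i$, the set-up cost and unit holding cost of item $i$.

Units are scaled so that one unit of each item goes into one unit of its successor. We make the usual assumption that the echelon holding costs $e_i=h_i-\sum_{j:\pi(j)=i}h_j$ are nonnegative. The optimal value of (A) is denoted by $Z_0$.

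Problem (A) can be solved in polynomial time for one item [15] and for items in series [10]. No polynomial algorithm is known for general trees; see [3] for the complexity of related models. Bitran, Magnanti and Yanasse [5] obtained single item heuristics with worst case ratio two. They also bounded the errors caused by partitioning the horizon and by aggregating products. Roundy [14] reached the ratio two for multi-stage systems with one end item, and Levi, Roundy and Shmoys [9] gave a primal-dual algorithm with the same ratio for assembly systems. To our knowledge, this ratio has not been improved for (A). Better guarantees are known in related settings: for constant demand over an infinite horizon [13], and for joint replenishment with constant demand [12] or uniformly bounded parameters [7].

We show that, for every fixed $\varepsilon>0$, a solution of (A) costing at most $(1+\varepsilon)Z_0$ can be found in polynomial time. Partitioning the horizon is not enough for this purpose. One lot of a raw material may cover a great many lots of the end item, and the intermediate stages tie all these time scales together. The stages must therefore be separated as well, at places that depend on the local demand pattern.

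In section two, we aggregate the items and partition the horizon at every time scale. In section three, we measure how far a set-up can be moved at little cost. Section four contains the main estimate, which allows the stages to be separated into subproblems with $O(\log T)$ candidate periods each, for fixed $\varepsilon$. Section five gives the scheme and its error bound. In section six, we prove the hardness result for dates written in binary. The last section lists open questions.

## 2. Aggregation and Partitioning of the Planning Horizon

### Nested Plans

We first recall why it suffices to consider nested plans ([6] and [10]). The holding cost of a period equals the sum over $i$ of $e_i$ times the excess of the cumulative production of $i$ over the cumulative demand. Postponing production therefore never raises it. Starting with the end item, postpone each run to the first period in which the item is used, or cancel it if there is none. Each item is then produced only when its successor is, and only in periods of positive demand. Given the set-ups, it is best for each run to cover exactly the demand until the next run.

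Number the periods of positive demand $1,\dots,n$, and let $g_a$ be the time elapsed between periods $a-1$ and $a$. Thus

$$d_a>0,\qquad g_a\ge1,\qquad g_2+\dots+g_n\le T.$$

We assume $n\ge 2$. For an interval $J=[a,b]$ of these periods, we write $g(J)=g[a,b]$ and $d(J)=d[a,b]$ for the corresponding sums. The *cost* of $J$ is

$$c(J)=\sum_{a'\le b';\ a',b'\in J}g_{a'}d_{b'}.$$

All three quantities vanish on empty intervals. The costs of disjoint subintervals of $J$ add up to at most $c(J)$.

A set $Y$ divides an interval $B$ into $|Y\cap B|+1$ possibly empty intervals that avoid $Y$. These are its *gaps* in $B$. Let $H_B(Y)$ be their total cost, and let $H=H_{[2,n]}$. A *plan* consists of sets of set-up periods $S_i$ with $1\in S_i\subseteq S_{\pi(i)}$. Problem (A) asks for a plan minimizing

$$Z(S)=\sum_i\,[s_i|S_i|+e_iH(S_i)].$$

We use three conventions.

- Every $S_i$ contains a dummy period $n+1$, which is not counted in $|S_i|$.
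- $S_{\pi(1)}$ is the set of all periods.
- Every leaf of the tree has $e_i>0$. A leaf with $e_i=0$ is produced once and can be deleted.

### Aggregating the Items

The following grouping is due to Maxwell and Muckstadt [11] and Roundy ([13] and [14]).

**Lemma 2.1:** One can compute in polynomial time numbers $\lambda_i>0$, with $\lambda_{\pi(i)}\le\lambda_i$, such that every plan satisfies

$$\sum_i\lambda_ie_i|S_i|\le\sum_is_i|S_i|,\qquad \sum_i\frac{s_i}{\lambda_i}H(S_i)\le\sum_ie_iH(S_i).\tag{2.1}$$

**Proof:** Call a set of remaining items closed if it contains every remaining successor of its members. Find a nonempty closed set $C$ with the least ratio $\lambda=\sum_Cs_i/\sum_Ce_i$. This is a minimum ratio closure problem, solvable in polynomial time. Put $\lambda_i=\lambda$ on $C$, remove $C$, and repeat. The ratios are finite because a leaf always remains. They do not decrease, since otherwise the union of two consecutive sets would have been a better choice.

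The sum of $s_i-\lambda e_i$ is nonnegative on every closed subset of $C$, and zero on $C$. Summing over the level sets of $f$ gives $\sum_C(s_i-\lambda e_i)f(i)\ge0$ whenever $f(i)\le f(\pi(i))$ for all $i$. Take $f(i)=|S_i|$, and then $f(i)=-H(S_i)/\lambda$. ▨

Fix an integer $k\ge10$, and put $\varepsilon=1/k$ and $\eta=\varepsilon^2$. Constants in the $O$ notation are absolute. The *level* of item $i$ is the power of two $\Lambda_i$ with

$$k\lambda_i\le\Lambda_i<2k\lambda_i.$$

An interval is *$\Lambda$-heavy* if its cost exceeds $\Lambda$.

**Lemma 2.2:** Suppose that $Y$ has no $\Lambda$-heavy gap in $B$, and that $B$ contains at most $\nu$ disjoint $\Lambda$-heavy intervals. Then some subset of $Y\cap B$ with at most $2\nu$ periods has no $\Lambda$-heavy gap in $B$.

**Proof:** Delete periods for as long as no heavy gap appears. Each remaining period forms a heavy interval together with its two adjacent gaps. The intervals formed by the first, third, fifth, and later odd periods are disjoint. ▨

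### Partitioning the Horizon

As in [5], we cut the horizon by imposing set-ups. The periods at which we do so are called *separators*. A *block* is a maximal nonempty interval without separators.

**Step 0:** Let the separators be $1$ and $n+1$. Let $\Lambda=\max_i\Lambda_i$.

**Step 1:** Make every period $t$ with $g_td_t>\Lambda$ a separator, if it is not one already. Call these separators *forced*.

**Step 2:** While some block contains $2k+1$ disjoint $\Lambda$-heavy intervals, make one period of the middle interval a separator. Call these separators *chosen*.

**Step 3:** For each block $B$, record the *tile* $(B,\Lambda)$. The current separators are the separators of level $\Lambda$. If no block remains and $\Lambda\le\min_i\Lambda_i$, stop. Otherwise halve $\Lambda$ and go to Step 1.

The number of levels is polynomial in the input length. The tiles form a forest, in which the *parent* of $(B,\Lambda)$ is the tile of level $2\Lambda$ that contains $B$.

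Step 2 preserves the following property: after each chosen separator, and before the next chosen separator if there is one, lie $k$ disjoint heavy intervals.

**Lemma 2.3:** Let $(B,\Lambda)$ be a tile.

(a) $B$ can be partitioned into at most $4k+1$ intervals of cost at most $\Lambda$.

(b) The tile has $O(k\Lambda/\Lambda')$ descendants of level $\Lambda'$.

**Proof:** No single period of $B$ is heavy. Proceeding from the left, take longest intervals of cost at most $\Lambda$. The union of two consecutive ones is heavy, so Step 2 gives (a).

By (a), $B$ contains at most $4k+(4k+1)\Lambda/\Lambda'$ disjoint $\Lambda'$-heavy intervals. A forced separator is such an interval, and there is one between any two chosen separators. This gives (b). ▨

**Proposition 2.1:** There is a plan $S^\circ$ with $Z(S^\circ)\le(1+4\varepsilon)Z_0$ such that each $S^\circ_i$ contains the separators of level $\Lambda_i$ and has no $\Lambda_i$-heavy gap.

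**Proof:** Take an optimal plan $S$, and treat each item after its successor. The successor's set has no $\Lambda_i$-heavy gap at that point, because $\Lambda_{\pi(i)}\le\Lambda_i$. Apply Lemma 2.2 to it within each gap of $S_i$, and add the resulting periods to $S_i$. At most $2H(S_i)/\Lambda_i$ periods are added. By (2.1), the total added cost is at most $2\varepsilon Z_0$.

Now $S_i$ contains the forced separators of level $\Lambda_i$, and has at least $k$ periods for every chosen one. Adding the chosen separators keeps the plan nested and multiplies its cost by at most $1+\varepsilon$. ▨

## 3. The Cost of Moving a Set-up

Two familiar criteria for choosing a lot are its cost per unit and its cost per period. The second is the criterion of the Silver and Meal heuristic analyzed in [5]. We use both to measure the sensitivity of a plan to the position of a set-up.

For a tile $(B,\Lambda)$ and $t\in B$, define

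$$\tau(t)=\min\Big\{g[t,n],\ \min\frac{\Lambda^*+c[t,b]}{d[t,b]}\Big\},\qquad \kappa(t)=\min\frac{\Lambda^*+c[a,t]}{g[a,t]}.$$

The ratios are minimized over all $(B^*,\Lambda^*)$ equal to the tile or one of its ancestors, and over $a\le t\le b$ in $B^*$. The *sensitivities* of $t$ are

$$m_t=g_t/\tau(t),\qquad m'_t=d_t/\kappa(t).$$

They lie in $(0,1]$.

Reversing time and exchanging $g$ with $d$ preserves $c$. It also exchanges $\tau$ with $\kappa$, except that $\tau$ has the additional term $g[t,n]$. We refer to this operation as *reflection*.

In passing from a tile to a child, $\tau$ and $\kappa$ do not increase. They fall by a factor of at most two, because each new ratio is at least half of the parent's ratio for the same interval.

**Lemma 3.1:** For $a\le p$ in a tile $(B,\Lambda)$,

$$\frac1{g[a,p-1]+\tau(p)}\ \le\ \frac1{\tau(a)}\ \le\ \frac1{g[a,p-1]+\tau(p)}+\frac{d[a,p-1]}{\Lambda}.\tag{3.1}$$

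The reflected inequalities hold for $\kappa$.

**Proof:** For $b\ge p$,

$$c[p,b]+g[a,p-1]\,d[p,b]\ \le\ c[a,b]\ \le\ c[p,b]+g[a,p-1]\,d[a,b].$$

If $\tau(p)$ is attained by $[p,b]$, the upper estimate gives $\tau(a)\le g[a,p-1]+\tau(p)$. This is also clear if $\tau(p)=g[p,n]$. The first inequality follows.

For the second, suppose that $\tau(a)$ is attained by $[a,b]$ at level $\Lambda^*\ge\Lambda$. If $b<p$, then $1/\tau(a)\le d[a,p-1]/\Lambda$. If $b\ge p$, the lower estimate gives

$$\frac1{\tau(a)}\le\frac{d[a,p-1]}{\Lambda}+\frac{d[p,b]}{\Lambda^*+c[p,b]+g[a,p-1]\,d[p,b]},$$

and the last term is at most $1/(g[a,p-1]+\tau(p))$. Finally, if $\tau(a)=g[a,n]$, then $\tau(a)\ge g[a,p-1]+\tau(p)$. ▨

The *slot* of a period $x$ in a tile $(B,\Lambda)$ is the largest interval $[\ell,r]$ containing $x$, within $B$ and its two bounding separators, for which

$$\sum_{\ell<a\le x}m_a\le\eta,\qquad \sum_{x\le b<r}m'_b\le\eta.\tag{3.2}$$

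Sensitivities only increase from a tile to its descendants. Hence the slot of $x$ in a descendant also satisfies (3.2) for the tile itself.

**Proposition 3.1:** Let $(B,\Lambda)$ be a tile, and let $Y\subseteq B$ have gaps of cost at most $\Lambda^+\le2\Lambda$ in $B$. For $x\in Y$, let $L(x)$ be either $\{x\}$ or the slot of $x$ in the tile or a descendant. If a set $Y'$ meets every $L(x)$, then its gaps in $B$ cost at most $\Lambda^++9\eta\Lambda$, and

$$H_B(Y')\le H_B(Y)+9\eta\Lambda(|Y|+1).$$

**Proof:** Let $Y=\{x_1<\dots<x_q\}$ and $L(x_j)=[\ell_j,r_j]$. Let $\ell_0=x_0$ and $r_{q+1}=x_{q+1}$ be the separators bounding $B$. Enlarge the gap $J_j=[x_j+1,x_{j+1}-1]$ to $J_j^+=[\ell_j+1,r_{j+1}-1]$.

Suppose an interval $J'\subseteq B$ is obtained from $J$ by adding a period $a$ on the left. By the definition of $\tau$,

$$c(J')-c(J)=g_a\,d(J')\le m_a(\Lambda+c(J')).$$

Thus $\Lambda+c(J)\ge(1-m_a)(\Lambda+c(J'))$. The reflected statement holds for a period added on the right. Multiplying these inequalities and using (3.2),

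$$\Lambda+c(J_j)\ge(1-2\eta)(\Lambda+c(J_j^+)).$$

Since $c(J_j)\le2\Lambda$, we get $c(J_j^+)\le c(J_j)+9\eta\Lambda$.

Now let $[a,b]$ be a nonempty gap of $Y'$ in $B$, and take the largest $j\le q$ with $\ell_j<a$. If $j<q$, then $\ell_{j+1}\ge a$, and so $r_{j+1}>b$ because the gap cannot contain $L(x_{j+1})$. If $j=q$, then $r_{j+1}>b$ trivially. Hence every gap of $Y'$ lies in some $J_j^+$, and both claims follow. ▨

**Lemma 3.2:** Suppose the slot $L$ of $x$ in $(B,\Lambda)$ lies in $B$, and $c(L)\le\eta\Lambda/2$. Then

$$\tau(x)\kappa(x)\le4c(L)/\eta^2.$$

**Proof:** Let $L=[\ell,r]$. The maximality of $L$ and (3.1) give

$$\eta<\sum_{a=\ell}^{x}m_a\le\frac{g[\ell,x]}{\tau(x)}+\frac{c(L)}{\Lambda}.$$

So $g[\ell,x]\ge\eta\tau(x)/2$. By reflection, $d[x,r]\ge\eta\kappa(x)/2$. Finally, $c(L)\ge g[\ell,x]\,d[x,r]$. ▨

## 4. Separating the Stages

Call a slot *settled* at level $\Lambda'$ if it contains a separator of that level or costs more than $3\Lambda'$. It is then settled at every lower level.

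The reason for this definition is as follows. Any set that contains the separators of level $\Lambda'$ and has gaps of cost at most $3\Lambda'$ meets every settled slot. A component that needs a set-up in such a slot therefore asks nothing further of a successor at that level.

### Generations

We partition the tiles into *generations*, each with a top tile called its *head*.

- The roots of the forest of tiles are the heads of index 0.
- The generation of a head consists of the head and of each descendant $(B',\Lambda')$ that contains a period whose slot in the head is not settled at level $\Lambda'$. It is a connected part of the forest.
- The children of these tiles that lie outside the generation are the *next heads*. Their index is larger by one.

A period of the head's block that belongs to no next head is *left over*. Such a period becomes a separator when a tile of the generation is subdivided.

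A generation may span many levels. We show that it nevertheless increases the number of relevant set-up positions by only a bounded factor.

### The Size of a Tile

For consecutive periods $a,a+1$ of a tile, put

$$u_a=\ln\Big(1+\frac{g_a}{\tau(a+1)}\Big),\qquad \phi_a=2u_a+\ln\frac{\tau(a+1)}{\tau(a)}.$$

By (3.1), the last logarithm is at least $-u_a$. Therefore

$$\phi_a\ge\max\Big\{u_a,\ \Big|\ln\frac{\tau(a+1)}{\tau(a)}\Big|\Big\}.\tag{4.1}$$

Let $u'$ and $\phi'$ be the reflected quantities. The *size* of the tile is

$$\Phi=1+\sum m_a+\sum m'_a+\sum\phi_a+\sum\phi'_a.$$

By (4.1), the total variation of $\ln(\tau\kappa)$ along the block is at most $\Phi$.

**Lemma 4.1:**

(a) Every tile has size $O(k\log T)$.

(b) On the block of a tile, replacing the parent's $\tau$ by the tile's own raises $\sum m_a+\sum u_a$ by $O(k)$. The same holds for the reflected quantities.

**Proof:** Partition the block as in Lemma 2.3(a). Let $[a_0,p]$ be one of the intervals, and let $G=g[a_0,p-1]$. Apply (3.1) to each $\tau(a+1)$. The main terms telescope, and the remaining terms add up to at most $c[a_0,p]/\Lambda\le1$. Hence

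$$\ln\Big(1+\frac G{\tau(p)}\Big)\le\sum_{a=a_0}^{p-1}u_a\le\ln\Big(1+\frac G{\tau(p)}\Big)+1.\tag{4.2}$$

Taking $p=a+1$ in (3.1) also gives

$$1-e^{-u_a}\le m_a\le1-e^{-u_a}+g_ad_a/\Lambda.\tag{4.3}$$

The terms $g_ad_a/\Lambda$ add up to at most $4k+1$ over the block, and the last period has $m_a\le1$.

For (a), we have $1\le\tau\le T$ and $g(B)\le T$. So each sum in (4.2), and each of the at most $4k$ terms $u_a$ between intervals, is $O(\log T)$. The second terms of the $\phi_a$ telescope to at most $\ln T$. With (4.3), this bounds $\sum m_a+\sum\phi_a$. For the reflected sums, note that $g_td_t\le\Lambda$ throughout the block. Thus $\Lambda/T\le\kappa\le2\Lambda$ and $d(B)\le T\Lambda$, and the same argument applies.

For (b), the lower bounds in (4.2) and (4.3) also hold for the parent's $\tau$, which is at most twice the tile's. So each sum in (4.2) rises by at most $1+\ln2$, and each term between intervals rises by at most $\ln2$. The function $1-e^{-u}$ has slope at most one, so (4.3) gives the claim for $\sum m_a$. ▨

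**Proposition 4.1:** There is a number $\Gamma=O(k^6)$ with the following property. If a head has size $\Phi$, then the total size of its next heads plus the number of left over periods is at most $\Gamma\Phi$.

**Proof:** Let $(B,\Lambda)$ be the head, let $\tau_0,\kappa_0$ be its functions, and put $w=\tau_0\kappa_0$. Let $\mathcal D$ be the set of children of tiles in the generation. Call a tile of $\mathcal D$ *sharp* if, in passing to it from its parent, some $\tau(p)$ is lowered to a value below $\theta\tau_0(p)$, or some $\kappa(p)$ is lowered to a value below $\theta\kappa_0(p)$. Here $\theta=\eta^2/100$.

*(i) A sharp tile of level $\Lambda'$ contains a period $q$ with $w(q)\ge48\Lambda'/\eta^2$.*

Suppose $\tau(p)$ is lowered to $\tau'=(\Lambda'+c(J))/d(J)<\theta\tau_0(p)$, where $J=[p,b]$ lies in the tile. Let $q$ be the first period with $d[p,q]\ge d(J)/2$. Then $d[q,b]\ge d(J)/2$ as well. Since $c(J)\ge g[p,q]\,d[q,b]$, we obtain

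$$g[p,q]\le2\tau',\qquad d[p,q]\ge\frac{\Lambda'}{2\tau'}.$$

By (3.1), $\tau_0(q)\ge\tau_0(p)-2\tau'\ge(1/\theta-2)\tau'$. For every $a\le q$ and $\Lambda^*\ge\Lambda'$,

$$\Lambda^*+c[a,q]\ \ge\ \Lambda'+g[a,p-1]\,d[p,q]\ \ge\ \frac{\Lambda'}{2\tau'}\,g[a,q].$$

Hence $\kappa_0(q)\ge\Lambda'/(2\tau')$, and $w(q)\ge(1/\theta-2)\Lambda'/2\ge48\Lambda'/\eta^2$.

If instead $\kappa(p)$ is lowered to $\kappa'$, reflect the argument. It produces $q\le p$ with $g[q,p]\ge\Lambda'/(2\kappa')$. The additional term $g[q,n]$ in $\tau_0(q)$ therefore also satisfies the required lower bound.

*(ii) There are $O(k^4\Phi)$ sharp tiles.*

Consider the parent $(B'',\Lambda'')$ of a sharp tile. By Lemma 2.3(b), there are $O(k/\eta)$ such parents with $\Lambda''>\eta\Lambda/6$.

Any other parent contains a period $x$ whose slot in the head is not settled at level $\Lambda''$. This slot lies in $B$ and costs at most $3\Lambda''\le\eta\Lambda/2$. By Lemma 3.2 and (i), the block $B''$ contains periods $x$ and $q$ with

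$$w(x)\le12\Lambda''/\eta^2,\qquad w(q)\ge24\Lambda''/\eta^2.$$

Thus, within $B''$, the function $\ln w$ crosses a range of values of length $\ln2$ that is determined by the level. Different levels have nonoverlapping ranges, and tiles of the same level have disjoint blocks. The total variation of $\ln w$ is at most $\Phi$, so there are at most $\Phi/\ln2$ such parents. Each parent has $O(k)$ children, which proves (ii).

*(iii) The total increase of the $m_a$ and $u_a$ over the tiles of $\mathcal D$ is $O(k^5\Phi)$.*

The sharp tiles contribute $O(k^5\Phi)$, by (ii) and Lemma 4.1(b). If $m_a$ or $u_a$ increases in a tile that is not sharp, its new value is at most $1/\theta$ times its value in the head. Each of these quantities is nondecreasing along the tiles in which it is defined. So all such increases add up to at most $\Phi/\theta=O(k^4\Phi)$.

Give each $a\in B$ the value $m_a$ that it has in the last tile containing it, among the head and the tiles of $\mathcal D$. The sum $M$ of these values is then $O(k^5\Phi)$.

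*(iv) The number $\sigma$ of left over periods is at most $5M+1$.*

A left over separator $t$ forced at level $\Lambda'$ belonged to a tile of level $2\Lambda'$. There,

$$m_t\ge\frac{g_td_t}{2\Lambda'+g_td_t}>\frac13.$$

Next take two consecutive chosen separators among the left over periods. Let $\Lambda'$ be the level at which the second of them was created. Step 2 leaves a $\Lambda'$-heavy interval $J=[a_0,b]$ between them. No further separator is placed in $J$ at that level, since it would be chosen and left over too. So $J$ lies in a tile of $\mathcal D$ of level $\Lambda'$, where

$$\sum_{a\in J}m_a\ge\sum_{a\in J}\frac{g_a\,d[a,b]}{\Lambda'+c(J)}=\frac{c(J)}{\Lambda'+c(J)}>\frac12.$$

Thus at most $3M$ left over periods are forced, and at most $2M+1$ are chosen.

*(v) The sum of the $\phi_a$ over the next heads is $O(k^6\Phi)$.*

Descend from the head to the next heads, keeping track of the sum of the $\phi_a$ over the current blocks. Initially it is at most $\Phi$. Subdividing a block only deletes terms, and these are nonnegative.

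On one block, the sum equals $2\sum u_a+\ln\tau(\text{last})-\ln\tau(\text{first})$. Lowering $\tau$ therefore raises it by at most twice the increase of $\sum u_a$, plus the decrease of $\ln\tau$ at the first period. The first contribution is bounded by (iii). The second is at most $\ln2$ in each sharp tile. Over the other tiles, it adds up to at most $\ln(1/\theta)$ for any one first period, and there are at most $\sigma+1$ first periods. This proves (v).

Statements (iii) and (v) also hold for the reflected quantities, and there are at most $\sigma+1$ next heads. Adding the bounds completes the proof. ▨

## 5. The Approximation Scheme

We now apply the shifting technique of Baker [4] and Hochbaum and Maass [8] to the generations.

### Pieces and Candidate Periods

Fix a residue $\rho$ modulo $k^3$. A tile is a *buffer* if the index of its generation is congruent to $\rho$, and is *active* otherwise. Cut the forest of tiles between each buffer and its active children. The resulting components are the *pieces*. The top tile of a piece is a head, and the piece spans at most $k^3$ indices.

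Partition the top block of a piece into *atoms*, as follows.

- A period $x$ that lies in no buffer head of the piece is an atom by itself. Put $L(x)=\{x\}$.
- In each buffer head, proceed from the left. Take a longest interval with $\sum(m_a+m'_a)\le\eta$, or a single period if there is no such nonempty interval. For $x$ in this head, let $L(x)$ be its slot in the head.

In both cases $L(x)$ contains the atom of $x$. Select one *candidate* from each atom.

Two consecutive atoms of a buffer head have total sensitivity above $\eta$. So a buffer head of size $\Phi$ has at most $2\Phi/\eta+1$ atoms. By Lemma 4.1(a) and at most $k^3$ applications of Proposition 4.1, the number of candidates of a piece is at most

$$k^{O(k^3)}\log T.\tag{5.1}$$

Let $C_i$ be the set of candidates that lie in tiles of the piece of level $\Lambda_i$. Put $s'_i=s_i+9\eta\Lambda_ie_i$. The subproblem of the piece is

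$$\text{(SP)}\quad\text{Min}\ \sum_i\Big[s'_i|Y_i|+e_i\sum_BH_B(Y_i)\Big]$$

$$\begin{aligned}\text{s.t.}\quad&Y_i\subseteq C_i && i=1,\dots,N\\ &Y_i\cap C_{\pi(i)}\subseteq Y_{\pi(i)} && i=2,\dots,N\\ &\text{every gap of }Y_i\text{ in }B\text{ costs at most }2\Lambda_i && \text{for all }i\text{ and }B,\end{aligned}$$

where, for each $i$, $B$ ranges over the active tiles of the piece of level $\Lambda_i$.

The constraints link an item only to its successor. Hence (SP) can be solved by dynamic programming on the assembly tree, with $Y_i$ as the state of item $i$.

### The Procedure

**Step 0:** Compute the levels, tiles and generations. Carry out Steps 1 and 2 for each residue $\rho$.

**Step 1:** Solve (SP) for every piece.

**Step 2:** Treat each item $i$ after its successor, and form $S_i$ from:

a) the separators of level $\Lambda_i$;

b) one period of $S_{\pi(i)}\cap L(x)$, for every piece and every $x$ in its set $Y_i$;

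c) in each buffer tile of level $\Lambda_i$, at most $4k$ periods of $S_{\pi(i)}$ that leave no gap of cost above $3\Lambda_i$.

**Step 3:** Return the cheapest of the plans obtained. Denote its cost by $Z_H$.

The subproblems are feasible, as the proof of Proposition 5.1 will show. We first verify that any feasible solutions of them can be combined.

**Lemma 5.1:** Step 2 can be carried out. It yields a plan in which every gap of $S_i$ costs at most $3\Lambda_i$.

**Proof:** We use induction from the end item. The set $S_{\pi(i)}$ contains the periods in a). The periods in c) exist by Lemma 2.2, since a tile of level $\Lambda_i$ contains at most $2k$ disjoint $\Lambda_i$-heavy intervals.

Part b) is trivial for the end item. For $i>1$, let $x\in Y_i$. There are three cases.

- If $x\in C_{\pi(i)}$, then $x\in Y_{\pi(i)}$, so $S_{\pi(i)}$ meets $L(x)$.
- If $x$ is a separator of level $\Lambda_{\pi(i)}$, then $x\in S_{\pi(i)}$.
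- Otherwise, the tile of level $\Lambda_{\pi(i)}$ containing $x$ lies below the piece. It descends from a buffer head of the piece and is outside that head's generation. So $L(x)$ is settled at level $\Lambda_{\pi(i)}$, and $S_{\pi(i)}$ meets it by the induction hypothesis.

The bound on the gaps holds in buffer tiles by c), and in active tiles by Proposition 3.1. ▨

**Proposition 5.1:** For every instance of (A) with $s_i>0$ and $e_i\ge0$, and every $\varepsilon=1/k$ with $k\ge10$ an integer,

$$\frac{Z_H}{Z_0}\le1+100\varepsilon.$$

The running time is $T^{k^{O(k^3)}}$ times a polynomial in the input length. Hence (A) has a polynomial time approximation scheme.

**Proof:** By (5.1), an item has at most $T^{k^{O(k^3)}}$ states in (SP). The number of pieces and all other work are polynomial for each residue. This gives the running time.

Fix $\rho$. Let $p_i$ be the number of separators of level $\Lambda_i$, not counting $n+1$. Let $\beta_i$ be the number of buffer tiles of that level.

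We first build solutions of the subproblems from the plan $S^\circ$ of Proposition 2.1. In each piece, let $Y_i$ consist of the candidates in $C_i$ whose atoms meet $S^\circ_i$. The linking constraints hold because $S^\circ$ is nested. Consider a tile $(B,\Lambda_i)$ of the piece.

- If the tile is active, then $B$ is a union of atoms. So $|Y_i\cap B|\le|S^\circ_i\cap B|$, and $Y_i$ meets $L(x)$ for every $x\in S^\circ_i\cap B$. By Proposition 3.1, the gaps of $Y_i$ in $B$ cost at most $2\Lambda_i$, and
$$H_B(Y_i)\le H_B(S^\circ_i)+9\eta\Lambda_i(|S^\circ_i\cap B|+1).$$
- If the tile is a buffer, at most two atoms cross the ends of $B$. So $|Y_i\cap B|\le|S^\circ_i\cap B|+2$.

Thus every (SP) is feasible. Each block is preceded by a separator, which belongs to $S^\circ_i$. The numbers $|S^\circ_i\cap B|+1$ therefore add up to at most $|S^\circ_i|$ over the tiles of level $\Lambda_i$. Writing $V$ for the sum of the optimal values of the subproblems, we obtain

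$$V+\sum_is'_ip_i\le Z(S^\circ)+18\eta\sum_i\Lambda_ie_i|S^\circ_i|+2\sum_is'_i\beta_i.\tag{5.2}$$

Next consider the plan $S$ of Step 2. In the active tiles, Proposition 3.1 adds at most $9\eta\Lambda_ie_i$ for each selected candidate and each separator. This amount is included in $s'_i$. In a buffer tile, part c) uses at most $4k$ set-ups and ensures $H_B(S_i)\le3(4k+1)\Lambda_i$. Hence

$$Z(S)\le V+\sum_is'_ip_i+\sum_i\big[4ks_i+3(4k+1)\Lambda_ie_i\big]\beta_i.\tag{5.3}$$

By (2.1), $\sum_i\Lambda_ie_i|S^\circ_i|\le2kZ(S^\circ)$. Combining (5.2) and (5.3),

$$Z(S)\le(1+36\varepsilon)Z(S^\circ)+13k\sum_i(s_i+\Lambda_ie_i)\beta_i.$$

There are at most $|S^\circ_i|$ tiles of level $\Lambda_i$, and each is a buffer for exactly one of the $k^3$ residues. The average of the last term over $\rho$ is therefore at most

$$\frac{13k(1+2k)}{k^3}\,Z(S^\circ)\le28\varepsilon Z(S^\circ).$$

It follows that $Z_H\le(1+64\varepsilon)(1+4\varepsilon)Z_0\le(1+100\varepsilon)Z_0$. ▨

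The proof uses $T$ only through the bound $\sum g_a\le T$. It therefore also covers echelon holding costs that vary over time by a common positive integer factor. In that case $T$ is replaced, in the running time, by the sum of the factors.

## 6. Demand Dates Given in Binary

It is natural to ask for a scheme whose running time is polynomial in $n$ and $\log T$. This is not possible unless P = NP.

**Proposition 6.1:** Suppose that instances of (A) are given by listing only the periods of positive demand, with the $g_a$ in binary. There is an $\varepsilon_0>0$ such that finding a plan of cost at most $(1+\varepsilon_0)Z_0$ is NP-hard, even for assembly trees with three levels.

**Proof:** Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor larger than one [2]. Take a cubic graph with vertices $1,\dots,v$ and edge set $E$. Put $W=2v$.

After period 1, the periods of positive demand are, in order,

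$$a_1,\ a_2,\ \text{the positions } j=-W,\dots,W,\ b_2,\ b_1.$$

Each has $g=R^{\gamma+2W}$ and $d=R^{\psi-2W}$, where $R=(10Nn^2)^2$ and the exponents are:

| | $a_1$ | $a_2$ | position $j$ | $b_2$ | $b_1$ |
|---|---|---|---|---|---|
| $\gamma$ | $10W$ | $6W-v$ | $-j$ | $-2W$ | $-2W$ |
| $\psi$ | $-2W$ | $-2W$ | $j$ | $6W+v$ | $10W$ |

An item with integer *threshold* $\mu$ has echelon cost $R^{1/2-\mu}$. If it has no set-up in $[a,b]$, the pair $(a,b)$ contributes $R^{\gamma_a+\psi_b+1/2-\mu}$ to its holding cost. Call $[a,b]$ *binding* if $\gamma_a+\psi_b\ge\mu$.

Missing a binding interval costs at least $\sqrt R$, which is more than twice the cost of producing everything in every period. All other intervals together cost less than one. So we may require every binding interval to be met, and count only set-up costs.

The tree is as follows.

- The end item has set-up cost 1 and threshold $3W$.
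- Each edge has a subassembly feeding the end item, with set-up cost 2 and threshold $3W$.
- For each endpoint $p$ of the edge, the subassembly has two components with set-up cost 1. Their thresholds are $10W+p$ and $6W+v-p$.

The table gives the following minimal binding intervals:

| threshold | minimal binding intervals |
|---|---|
| $3W$ | $\{a_1\},\ \{a_2\},\ \{b_2\},\ \{b_1\}$ |
| $10W+p$ | $[a_1,p],\ [a_2,b_2],\ [-p,b_1]$ |
| $6W+v-p$ | $\{a_1\},\ [a_2,2v-p],\ [p,b_2],\ \{b_1\}$ |

Counting period 1, the two components for $p$ need three and five set-ups, respectively, if they use no position. The first saves one set-up exactly when its subassembly is produced in $[-p,p]$. The second saves one exactly when its subassembly is produced in $[p,2v-p]$.

For an edge $\{p,p'\}$, the positions $p$ and $p'$ each lie in three of the four resulting intervals. Every other position lies in at most two. If the subassembly uses $y$ positions, it and its components cost $26+2y$, less the number of intervals met. The minimum is 25 if the end item is produced at $p$ or $p'$, and 26 otherwise.

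If the end item uses the set $U$ of positions, the least total set-up cost is therefore

$$5+25|E|+|U|+(\text{number of edges not covered by }U).$$

From $U$ we can construct a vertex cover whose size is at most the sum of the last two terms. So the least set-up cost is $5+25|E|$ plus the size of a minimum cover. We have $|E|=3v/2$, and every cover has at least $v/2$ vertices. A ratio $1+\varepsilon_0$ for (A) thus gives a ratio $1+O(\varepsilon_0)+O(1/v)$ for vertex cover. All the numbers used have polynomial length. ▨

## 7. Conclusions and Topics for Further Research

For uncapacitated assembly systems with stationary costs and nonnegative echelon holding costs, the worst case ratio of two can be replaced by any ratio above one. No restriction on the tree or on the demand pattern is needed. The scheme relies on the horizon being given period by period, and Proposition 6.1 shows that this reliance cannot be avoided unless P = NP.

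The exponent in the running time grows very rapidly with $1/\varepsilon$, so the procedure is not a practical method as it stands. We do not know whether the exponent can be made independent of $\varepsilon$. Our analysis also depends on nested plans. Components with several successors, external demand for components, and set-up costs that vary over time are not covered.
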